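# A Sharp Stability Threshold for Langevin Dynamics with Structured Score Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Wang and Yang (2025) sample simulator-based posteriors with a learned score that is additive over observations and obeys the first two Bartlett identities. Nothing forces this score to be a gradient. We ask what its curl costs when the parameter dimension $d$ is comparable to the sample size $n$, and we answer for regression simulators with a learned feature network. The answer is governed by one number, $d_{\rm eff}=\operatorname{tr}(\text{Fisher information}\times\text{sandwich covariance})$. Under the Bartlett identities the sampler is stable when $n/d_{\rm eff}$ stays above one. When this ratio stays below one, it diverges under a mild nondegeneracy condition, although the exact sampler is stable. In the stable phase, credible intervals have nominal coverage if and only if $d_{\rm eff}-d=o(n)$. Otherwise they undercover in every direction, and their coverage falls to zero at the threshold. The features may be anisotropic and non-Gaussian, with dependent coordinates.

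## 1 Introduction

Simulation-based inference (SBI) replaces an unavailable likelihood by a surrogate fitted to simulator output. When the data are i.i.d., it is economical to fit the surrogate for one observation and sum it over the sample.

Jiang, Wang and Yang (2025) do this for the likelihood score, and feed the sum to a Langevin sampler. They train the network to satisfy two identities of a true score: it has mean zero, and its covariance equals minus its expected Jacobian. The second is called the curvature identity.

A true score has a further property that their network lacks: it is a gradient in $\theta$. The curvature identity makes the *expected* Jacobian symmetric, so the curl vanishes on average. In fixed dimension, the law of large numbers then removes it. Whether it stays harmless when the dimension grows with the sample size appears not to have been asked.

In this paper we answer the question for regression simulators. We grant the method its best case, in which both identities hold exactly at every $\theta$. There are three findings.

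First, the sampler has a sharp stability threshold at $n=d_{\rm eff}$. The excess $d_{\rm eff}-d$ is the normalized mean squared curl of the network, so it can be evaluated without the true score.

Second, the curvature identity is optimal for stability. No admissible fixed preconditioner lowers the threshold. Without the identity, divergence can occur when $n/d_{\rm eff}$ is arbitrarily large.

Third, stability does not give calibration. The curl inflates the sampling variance of the sampler's mean by the factor $(n-d)/(n-d_{\rm eff})$. Up to a condition number, the sampler reports only the square root of this factor.

Section 2 describes the sampler and the model, and Section 3 introduces $d_{\rm eff}$. The theorems are stated in Section 4 and illustrated in Section 5. Section 6 lists open questions. Related work and all proofs are in the appendix.

## 2 Background and Preliminary Results

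We write $\|\cdot\|$ for the Euclidean and operator norms, and $\langle B\rangle=n^{-1}\operatorname{tr}B$. All objects may depend on $n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$.

### 2.1 The structured Langevin sampler

Given a learned score $s(\theta,X)$ and data $X_1,\dots,X_n$, the sampler with a flat prior is

$$d\theta_\tau=\frac1n\sum_{i=1}^n s(\theta_\tau,X_i)\,d\tau+\sqrt{2/n}\;d\mathsf B_\tau, \tag{1}$$

where $\mathsf B$ is Brownian motion. Its Euler scheme with step $h$ is Langevin Monte Carlo (LMC) with step $h/n$. The mean-zero and curvature identities are

$$\mathbb E_\theta\, s=0,\qquad \mathbb E_\theta[ss^T+\nabla_\theta s]=0. \tag{2}$$

### 2.2 Existing guarantees

The posterior bound of Jiang et al. (2025) is informative when the absolute error $\mathbb E\|s-s^*\|^2$ from the true score $s^*$ vanishes. Their sequel (Jiang et al., 2026) notes that $s$ need not be a gradient. It proves that the summed score has a consistent, locally attracting root, again for vanishing error. We allow a nonvanishing error per coordinate and $d\asymp n$, so our results do not conflict with theirs.

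### 2.3 Regression simulators

An observation is $X=(w,y)$, where

$$y=x(w)^T\theta+\epsilon,\qquad \theta\in\mathbb R^d,$$

and $\epsilon\sim N(0,1)$ is independent of the covariate $w$. The true score is $s^*=x(y-x^T\theta)$. Corollary 1 treats intractable noise.

Consider any score that is linear in $(\theta,y)$, say $z(w)y-G(w)\theta$. Its squared error under $P_\theta$ is $\mathbb E\|z-x\|^2+\mathbb E\|(zx^T-G)\theta\|^2$. This is bounded in $\theta$ only if $G=zx^T$. We therefore study

$$s(\theta,X)=z(w)\,\{y-x(w)^T\theta\},$$

where the network $z$ is trained independently of the observed data. Put

$$F=\mathbb E\,xx^T,\qquad J=\mathbb E\,zx^T,\qquad K=\mathbb E\,zz^T.$$

Here $F$ is the Fisher information. The mean-zero identity always holds. The curvature identity says that $J=K$, and in that case we call this matrix $H$.

The drift of (1) has Jacobian $-A$, where

$$A=\frac1n\sum_{i}z_ix_i^T,\qquad\text{and we also write}\qquad S=\frac1n\sum_i z_iz_i^T .$$

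A stationary law exists exactly when all eigenvalues of $A$ have positive real part. It is then $N(\hat\theta,\Sigma)$, where $\hat\theta=n^{-1}A^{-1}\sum_iz_iy_i$ and, by Plancherel's theorem,

$$n\Sigma=2\int_0^\infty e^{-\tau A}e^{-\tau A^T}d\tau=\frac1\pi\int_{\mathbb R}(A+i\omega)^{-1}(A+i\omega)^{-*}d\omega. \tag{3}$$

Given the covariates, $\hat\theta\sim N(\theta^*,V)$ with $nV=A^{-1}SA^{-T}$. For the true score, $\Sigma=V$.

## 3 The Effective Dimension of a Learned Score

Define

$$d_{\rm eff}=\operatorname{tr}(FJ^{-1}KJ^{-T}).$$

This is unchanged by a linear reparametrization, and by an invertible preconditioner $z\mapsto Cz$. Under (2), it equals $\operatorname{tr}(FH^{-1})$, the sum of the reciprocal efficiencies of the score in its $d$ principal directions.

**Assumption 1 (Regularity).** There are constants $L\ge2$ and $C_p$, independent of $n$, such that:

(a) $d\le(1-1/L)n$, $\ \|F\|,\|K\|\le L$, and $J+J^T\succeq(2/L)I$.

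(b) For $v=(x,z)\in\mathbb R^{2d}$, every matrix $B$ and every $p\ge2$,
$$\|v^TBv-\mathbb E\,v^TBv\|_{L^p}\le C_p\|B\|_F.$$

Part (a) makes the population drift contractive. Given (a), part (b) holds whenever $(x,z)$ is an $O(1)$-Lipschitz function of a standard Gaussian vector of any dimension (Appendix B.6). Lipschitz networks of any depth are therefore covered.

**Lemma 1 (Curl, error and effective dimension).** Under Assumption 1 and (2), $F\succeq H$ and

$$d_{\rm eff}-d=\mathbb E\|H^{-1/2}(s-s^*)\|^2=\frac1{2d}\,\mathbb E\big\|H^{-1/2}(\nabla_\theta s-\nabla_\theta s^T)H^{-1/2}\big\|_F^2+O(1).$$

The last expectation involves only the simulator and the trained network.

## 4 Theoretical Results

Fix $\delta\in(0,1)$. For $\mu\in\mathbb C$ with $J+\mu$ invertible, define

$$t(\mu)=1-\langle J(J+\mu)^{-1}\rangle,\qquad\lambda(\mu)=\mu\, t(\mu),\qquad\kappa(\mu)=\langle F(J+\mu)^{-1}K(J+\mu)^{-*}\rangle .$$

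Note that $\kappa(0)=d_{\rm eff}/n$.

**Theorem 1 (Stability).** Suppose Assumption 1 and (2) hold, and $d_{\rm eff}\le(1-\delta)n$. Then w.o.p. every eigenvalue $a$ of $A$ satisfies

$$\operatorname{Re}a\ge c:=\delta/(16L^3),\qquad |a|\le5L.$$

Hence (1) is ergodic, and so is its Euler scheme for $h<2c/(25L^2)$.

The converse does not need the curvature identity. Its strongest form uses one more second-moment condition.

**Assumption 2 (Nondegenerate Jacobian).** For every real matrix $B$, $\operatorname{Var}(x^TBz)\ge\|B\|_F^2/L$.

This holds, for instance, when $x$ contains an independent isotropic component that the network misses. It does not require a density.

**Theorem 2 (Divergence).** Suppose Assumption 1 holds and $d_{\rm eff}\ge(1+\delta)n$.

(a) For every $D$, with probability tending to one, either (1) has no stationary law or $\operatorname{tr}\Sigma\ge n^D$.

(b) Under Assumption 2, with probability tending to one, $A$ has an eigenvalue with real part below $-\delta/(4L^6)$. Then neither (1) nor LMC, at any step size, has a stationary law.

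(c) Under Assumption 2 and (2), let $\mu_n$ be the positive root of $\kappa(\mu)=1$. The exponential rate of divergence is
$$-\min\operatorname{Re}\operatorname{spec}(A)=\lambda(\mu_n)+o_P(1).$$

The exact sampler has $d_{\rm eff}=d$, so it is stable throughout the regime of Theorem 2. The theorem also applies after any deterministic preconditioning that preserves the assumptions. Thus the curvature identity attains the best threshold among all such normalizations.

The threshold persists for nonlinear scores and intractable noise.

**Corollary 1 (General noise and priors).** Let $\epsilon$ have any law, independent of $w$, and let $s=z\,\psi(y-x^T\theta)$. Suppose that:

- $\psi$ is $C^1$, both $\psi'$ and $\psi(r)-r$ are bounded, and $0<\mathbb E\psi(\epsilon)^2<\infty$;
- the term $n^{-1}\nabla\log\pi$ is added to the drift, where $\nabla\log\pi(\theta)+a_n\theta$ is bounded and Lipschitz for some $0\le a_n=o(n)$.

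Define $d_{\rm eff}$ from $(x,z)$ as before. With probability tending to one, the diffusion is ergodic under the hypotheses of Theorem 1, and has no stationary law under those of Theorem 2(b).

The true score has this form when $\epsilon$ is any bounded simulator output plus standard Gaussian noise.

We now return to Gaussian noise and the flat prior. For a unit vector $u$, the credible interval $u^T\hat\theta\pm q(u^T\Sigma u)^{1/2}$ has conditional coverage $2\Phi(q\sqrt{r_u})-1$, where $r_u=u^T\Sigma u/u^TVu$.

**Theorem 3 (Undercoverage in every direction).** Under the hypotheses of Theorem 1, put

$$\nu=\sqrt{\frac{n-d_{\rm eff}}{n-d}},$$

and let $\Lambda$ be the condition number of $S$. Then $\Lambda\le80L^5$ w.o.p. For every deterministic sequence of unit vectors $u$,

$$u^TVu=\frac{u^TH^{-1}u}{n-d_{\rm eff}}\,(1+o_P(1)) \tag{4}$$

and

$$\nu\,\frac{1+\nu\Lambda}{\nu+\Lambda}-o_P(1)\ \le\ r_u\ \le\ \nu\,\frac{\nu+\Lambda}{1+\nu\Lambda}+o_P(1). \tag{5}$$

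The upper bound equals $1-(1-\nu^2)/(1+\nu\Lambda)$, and both bounds tend to one as $\nu\to1$. Coverage is therefore asymptotically nominal if and only if $d_{\rm eff}-d=o(n)$. For small $\nu$ it is of order $\sqrt\nu$. An exact asymptotic formula for $\Sigma$ is given in (14).

**Remark 1 (Correcting the intervals).** By (4), replacing $\Sigma$ with $H^{-1}/(n-d_{\rm eff})$ restores nominal coverage throughout the stable phase. By Lemma 1, this correction needs no likelihood evaluations.

## 5 Examples

### 5.1 A coordinatewise network

Let $x\sim N(0,I)$ and $z_j=\varphi(x_j)$, with $\varphi$ odd and polynomially bounded. Suppose $\varphi$ is scaled so that $\mathbb E\,x_1z_1=\mathbb E z_1^2=\rho\in(0,1)$. Then (2) holds, the relative squared score error is $1-\rho$, and $d_{\rm eff}=d/\rho$. Both assumptions hold (Appendix B.6). The threshold is

$$\frac dn+\text{relative squared error}=1.$$

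Beyond it, with $\gamma=d/n$, the divergence rate is $(\sqrt{\gamma\rho}-\rho)(1-\sqrt{\gamma\rho})$. For a network that keeps only the signs of the features, $\rho=2/\pi$, so the threshold is $n=\pi d/2$.

### 5.2 A few poorly learned directions

Let $z\sim N(0,H)$, and let $x-z\sim N(0,I-H)$ be independent of $z$. Suppose a fraction $f$ of the eigenvalues of $H$ equal $\rho$, and the rest equal $1-f$. The relative squared error is at most $2f$, while $d_{\rm eff}\ge fd/\rho$. At any fixed ratio $d/n\in(0,1)$, a score can therefore satisfy (2), have arbitrarily small relative error, and still diverge.

### 5.3 Dropping the curvature identity

Let $z_0,g$ be independent $N(0,I)$ vectors and $x=z_0+\sqrt{15}\,g$. Take $d$ even and $d/n=\gamma<1/16$. The score built from $z_0$ satisfies (2) and has $d_{\rm eff}=16d$, so it is stable.

Now take $z=(I+\beta\Omega)z_0$, where $\Omega^T=-\Omega$, $\Omega^2=-I$ and $1+\beta^2=1/(2\gamma)$. For exact scores, this is the classical nonreversible acceleration, which preserves the target (Hwang et al., 1993). It leaves $d_{\rm eff}$ unchanged. Nevertheless, with probability tending to one, $A$ has an eigenvalue with real part below $-1/2$, however small $\gamma$ is (Appendix B.6).

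## 6 Discussion

The missing gradient constraint has a definite price in regression simulators: the parameter count $d$ is replaced by $d_{\rm eff}$. Three questions remain.

First, our Jacobians have rank one per observation, and Theorem 3 is proved only for linear scores. General simulators are not covered.

Second, parametrizing the score as the gradient of a scalar network removes the curl. We have not determined whether this, together with (2), restores calibration.

Lastly, we do not treat the critical window $d_{\rm eff}/n\to1$, or samplers with momentum, whose stability also depends on the imaginary parts of the eigenvalues.

## References

- Akemann, G., Byun, S.-S. and Kang, N.-G. (2021). A non-Hermitian generalisation of the Marchenko–Pastur distribution: from the circular law to multi-criticality. *Ann. Henri Poincaré* 22.
- Batson, J., Spielman, D. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41.
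- Blumenthal, E., Rocks, J. and Mehta, P. (2024). Phase transition to chaos in complex ecosystems with nonreciprocal species-resource interactions. *Phys. Rev. Lett.* 132.
- Bordenave, C., Chafaï, D. and García-Zelada, D. (2022). Convergence of the spectral radius of a random matrix through its characteristic polynomial. *Probab. Theory Related Fields* 182.
- Bordenave, C. and Zhu, Y. (2026). A second eigenvalue lower bound for the directed configuration model. arXiv:2611.07104.
- Cao, D., Chen, A., Sridharan, K. and Wu, Y. (2026). On the robustness of Langevin dynamics to score function error. arXiv:2603.11319.
- Chafaï, D. and Tikhomirov, K. (2018). On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probab. Theory Related Fields* 170.
- Chalker, J. and Mehlig, B. (1998). Eigenvector statistics in non-Hermitian random matrix ensembles. *Phys. Rev. Lett.* 81.
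- Erdős, L., Krüger, T. and Renfrew, D. (2018). Power law decay for systems of randomly coupled differential equations. *SIAM J. Math. Anal.* 50.
- Fan, Z., Ma, R., Paquette, E. and Wang, Z. (2026). Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.
- Godambe, V. (1960). An optimum property of regular maximum likelihood estimation. *Ann. Math. Statist.* 31.
- Hwang, C.-R., Hwang-Ma, S.-Y. and Sheu, S.-J. (1993). Accelerating Gaussian diffusions. *Ann. Appl. Probab.* 3.
- Jiang, H., Wang, Y. and Yang, Y. (2025). Simulation-based inference via Langevin dynamics with score matching. arXiv:2509.03853.
- Jiang, H., Wang, Y. and Yang, Y. (2026). Likelihood-free inference via structured score matching. arXiv:2603.29054.
- Junge, M. and Xu, Q. (2003). Noncommutative Burkholder/Rosenthal inequalities. *Ann. Probab.* 31.
- Khasminskii, R. (2012). *Stochastic Stability of Differential Equations*, 2nd ed. Springer.
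- Lindsay, B. (1982). Conditional score functions: some optimality results. *Biometrika* 69.
- Ma, R. and Misiakiewicz, T. (2026). The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440.
- von Soosten, P. and Warzel, S. (2019). Random characteristics for Wigner matrices. *Electron. Commun. Probab.* 24.

# Appendix

## A Review of Related Work

**Estimated scores.** A score satisfying (2) is an information-unbiased estimating function (Godambe, 1960; Lindsay, 1982). That it is a projection of the true score, and gives correct variances in fixed dimension, is classical. In our model, $\hat\theta$ is an instrumental-variable estimator. Cao et al. (2026) construct accurate scores for which Langevin dynamics fails, by placing the error in regions of small target mass. The failure studied here comes from sampling fluctuations of the Jacobian, and occurs for every network that meets the assumptions.

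**Non-Hermitian Wishart matrices.** The closest spectral result is that of Akemann et al. (2021). For isotropic complex Gaussian pairs, they show that the limiting spectrum of $A$ fills an ellipse. The threshold and rate in Section 5.1 agree with its left edge. Blumenthal et al. (2024) derive an analogous threshold for ecosystems by the cavity method. Theorems 1 and 2 locate the transition of the extreme eigenvalue for general covariances and dependent, non-Gaussian coordinates. Under Assumption 1(b), the earlier results known to us concern Hermitian matrices (Fan et al., 2026; Ma and Misiakiewicz, 2026).

**Techniques.** Proposition 1 combines rank-one potential updates (Batson et al., 2012; Chafaï and Tikhomirov, 2018) with resolvent martingales along characteristics (von Soosten and Warzel, 2019). The factor $(1-\kappa)^{-1}$ in products of two resolvents, and the resulting square-root singularity, are familiar for matrices with independent entries (Chalker and Mehlig, 1998; Erdős et al., 2018).

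Proposition 2 finds an eigenvalue from fluctuations of the log-determinant, with no least singular value estimate. Bordenave et al. (2022) use the characteristic polynomial to bound a spectral radius from above. Bordenave and Zhu (2026) prove a sharp lower bound on the spectral edge of a different, sparse non-normal model.

## B Proofs

Assumption 1 gives $\|J\|\le L$, and Cauchy–Schwarz gives $F,K\succeq L^{-3}I$. Applying (b) to $B^*B$ gives

$$\big\|\,\|Bv\|\,\big\|_{L^p}\le C_p\|B\|_F$$

for every complex, possibly rectangular, matrix $B$. Hölder's inequality then gives, for any scalar random variable $\xi$,

$$\|\mathbb E[\xi\,vv^T]\|\le C\|\xi\|_{L^2}. \tag{6}$$

We write $\mathbb E_k$ for expectation given the first $k$ covariates, and $A_m=n^{-1}\sum_{i\le n-m}z_ix_i^T$. We write $X\simeq Y$ if, for each deterministic $W$ of bounded nuclear norm, $\operatorname{tr}W(X-Y)=O(n^{-1/4})$ w.o.p.

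### B.1 A resolvent martingale

Call $\mu$ *$\delta$-admissible* if $\|(J+\mu)^{-1}\|\le1/\delta$, $|t(\mu)|\ge\delta$ and $\kappa(\mu)\le1-\delta$. Dropping the argument $\mu$, put $M=(\lambda+tJ)^{-1}=t^{-1}(J+\mu)^{-1}$. Then

$$1+\langle JM\rangle=1/t,\qquad\kappa=|t|^2\langle FMKM^*\rangle. \tag{7}$$

**Proposition 1.** Under Assumption 1, fix $\delta$ and an integer $m\ge0$. Let $\mu$ be $\delta$-admissible and let $Q$ be deterministic with bounded norm. Then w.o.p. $R=(A_m+\lambda)^{-1}$ exists and $\|R\|\le2n^{1/100}$. Moreover,

$$R\simeq M,\qquad RQR^*\simeq MQM^*+\frac{|t|^2\langle FMQM^*\rangle}{1-\kappa}\,MKM^*.$$

All constants are uniform in $\mu$.

*Proof.* Put $\ell=n^{1/100}$. We track the inverse of

$$B_k=\lambda+\frac1n\sum_{i\le k}z_ix_i^T+\Big(1-\frac kn\Big)tJ.$$

**Step 1: a stopped process.** Set $R_0=M$, and define

$$\Delta_k=\langle J(R_k-M)\rangle,\qquad\phi_k=|t|^2\langle FR_kKR_k^*\rangle.$$

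Let $T$ be the first $k$ at which one of the bounds

$$\|R_k\|\le\ell,\qquad|\Delta_k|\le n^{-1/3},\qquad\phi_k\le2/\delta$$

fails. From time $T$ on, keep $R_k$ constant. For $k<T$, write $(x,z)=(x_{k+1},z_{k+1})$ and set

$$\tilde R=\Big(I-\frac tnR_kJ\Big)^{-1}R_k,\qquad q=\frac{x^T\tilde Rz}n,\qquad g=\frac{\mathbf 1\{|1+q|\ge1/(2|t|)\}}{1+q},$$

$$R_{k+1}=\tilde R-\frac gn\tilde Rzx^T\tilde R.$$

By the Sherman–Morrison formula, $R_k=B_k^{-1}$ up to time $T$, provided no indicator has vanished.

**Step 2: one-step estimates.** Let $k<T$, and take norms conditionally on the first $k$ covariates. The bound on $\phi_k$ gives $\|R_k\|_F^2\le Cn$. Each Schatten norm of $\tilde R$ is at most twice that of $R_k$, and $\|\tilde R-R_k\|\le C\ell^2/n$.

Put $\bar q=\mathbb E_kq=\langle J\tilde R\rangle$ and $t'=(1+\bar q)^{-1}$. By (7), $1+\bar q=1/t+\Delta_k+O(\ell^2/n)$. Assumption 1 gives $\|q-\bar q\|_{L^p}\le C_pn^{-1/2}$. Hence the indicator equals one w.o.p. Also $|g-t'|\le C|q-\bar q|$ in all cases, so

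$$\|g-t'\|_{L^p}\le C_pn^{-1/2},\qquad\|g-t\|_{L^p}\le C_p(|\Delta_k|+n^{-1/2}).$$

Let $\bar N=\mathbb E_k[gzx^T]$ and $N=gzx^T-\bar N$. For any $B$ determined by the first $k$ covariates,

$$\begin{aligned}
\|\bar N-tJ\|&\le C(|\Delta_k|+n^{-1/2}),\\
\|\operatorname{tr}BN\|_{L^p}&\le C_p\|B\|_F,\\
\big\|\mathbb E_k[NBN^*]-|t|^2\operatorname{tr}(FB)K\big\|&\le Cn^{2/3}\|B\|,\\
\|\mathbb E_k[NBN^*]\|+\|\mathbb E_k[N^*BN]\|&\le C\operatorname{tr}B\quad\text{if }B\succeq0.
\end{aligned} \tag{8}$$

The first line follows from (6). For the second, write

$$g\,x^TBz-t'\operatorname{tr}BJ=g(x^TBz-\operatorname{tr}BJ)+(g-t')\operatorname{tr}BJ$$

and use $|\operatorname{tr}BJ|\le L\sqrt n\|B\|_F$. The last two lines follow by applying (6) to

$$\mathbb E_k[NBN^*]=\mathbb E_k[|g|^2(x^TBx)zz^T]-\bar NB\bar N^*$$

and to its analogue for $N^*BN$.

Since $\tilde R-R_k=(t/n)R_kJ\tilde R$, we have $R_{k+1}-R_k=Y_k+D_k$, where

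$$Y_k=-\frac1n\tilde RN\tilde R,\qquad D_k=\frac1n\tilde R(tJ-\bar N)\tilde R-\frac tn(\tilde R-R_k)J\tilde R.$$

Set $Y_k=D_k=0$ for $k\ge T$. Then $Y_k$ is a martingale difference, $D_k$ is predictable, and

$$\|D_k\|\le C\ell^2n^{-4/3},\qquad|\langle JD_k\rangle|\le\frac Cn(|\Delta_k|+n^{-1/2}). \tag{9}$$

**Step 3: the operator norm.** Write $[X]_p=(\mathbb E\operatorname{tr}(X^*X)^{p/2})^{1/p}$. For $p\ge2$, the inequality of Junge and Xu (2003, Theorem 5.1) states, with a dimension-free constant, that

$$\Big[\sum Y_j\Big]_p^2\le C_p\Big\{\Big[\sum\mathbb E_jY_jY_j^*\Big]_{p/2}+\Big[\sum\mathbb E_jY_j^*Y_j\Big]_{p/2}+\Big(\sum[Y_j]_p^p\Big)^{2/p}\Big\}.$$

By (8), $\mathbb E_jY_jY_j^*\preceq(C/n)\tilde R\tilde R^*$ and $\mathbb E_jY_j^*Y_j\preceq(C/n)\tilde R^*\tilde R$. Also $[Y_j]_p\le C_p$, because $Y_j$ is obtained by centering a rank-one matrix of norm at most $C\|\tilde Rz\|\|\tilde R^Tx\|/n$. With (9), this gives

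$$[R_k]_p^2\le C_p\Big(n^{2/p}+\frac1n\sum_{j<k}[R_j]_p^2\Big).$$

Gronwall's inequality yields $[R_k]_p^p\le C_pn$. Since $p$ is arbitrary, $\max_k\|R_k\|\le\ell$ w.o.p.

**Step 4: linear statistics.** By (8), $\|\langle JY_k\rangle\|_{L^p}\le C_p\ell n^{-3/2}$. Burkholder's inequality bounds all partial sums by $n^{-1/2}$ w.o.p. Then (9) and Gronwall's inequality give $\max_k|\Delta_k|\le Cn^{-1/2}$ w.o.p.

Similarly, $\|\operatorname{tr}WY_k\|_{L^p}\le C_p\ell^2/n$. Together with (9), this gives $R_k\simeq M$.

**Step 5: quadratic statistics.** Put $f_k(W,Q)=\operatorname{tr}(WR_kQR_k^*)$ and $W_0=|t|^2F/n$. By (8), for $k<T$,

$$\mathbb E_k[Y_kQY_k^*]=\frac1nf_k(W_0,Q)\,R_kKR_k^*+O(\ell^4n^{-4/3})$$

in operator norm. The terms involving $D_k$ contribute $O(\ell^3n^{-4/3})$ to the conditional mean increment of $f_k$.

Each increment has $L^p$ norm $O(\ell^3/n)$. For terms linear in $Y_k$, this is the second line of (8). For the quadratic term, take the singular value decomposition of $W$, and use $\big\|\,\|Y_k^*u\|\,\big\|_{L^{2p}}\le C_p\ell n^{-1/2}$ for unit $u$. Burkholder's inequality now gives, w.o.p. for all $k\le T\wedge n$,

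$$f_k(W,Q)=f_0(W,Q)+\frac1n\sum_{j<k}f_j(W_0,Q)f_j(W,K)+O(n^{-1/4}). \tag{10}$$

For $(W,Q)=(W_0,K)$, this is the Euler scheme for $\phi'=\phi^2$ with $\phi(0)=\kappa$. Since $\phi_j\le2/\delta$ for $j<T$, Gronwall's inequality gives

$$\phi_k=\frac{\kappa}{1-\kappa k/n}+O(n^{-1/4})<\frac2\delta.$$

All three bounds defining $T$ therefore hold at time $T\wedge n$. Hence $T>n$ w.o.p.

Apply Gronwall's inequality to (10) for the pairs $(W,K)$ and $(W_0,Q)$. For each pair, $f_k=f_0/(1-\kappa k/n)+O(n^{-1/4})$. Substitute these into (10), and use $\int_0^1(1-\kappa\sigma)^{-2}d\sigma=(1-\kappa)^{-1}$. This proves the claims for $R_{n-m}$.

Finally, $A_m+\lambda=B_{n-m}-(m/n)tJ$, so $\|R-R_{n-m}\|=O(\ell^2/n)$. ∎

### B.2 Proof of Theorem 1

Assume (2), and let $\mu_0\ge-1/(2L^2)$ be real. We first prove the following claim.

> If $\kappa(\mu_0)$ stays below one by a fixed margin, then w.o.p. $A+\zeta$ is invertible whenever $\operatorname{Re}\zeta\ge\lambda(\mu_0)$ or $|\zeta|\ge5L$.

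Let $\operatorname{Re}\mu\ge\mu_0$, and let $h$ be an eigenvalue of $H$. Then $|h+\mu|\ge h+\mu_0\ge h(1-\frac1{2L})$. Working in an eigenbasis of $H$, we obtain

$$\|(H+\mu)^{-1}\|\le2L,\qquad|t(\mu)-1|\le1-\tfrac1{2L},\qquad\kappa(\mu)\le\kappa(\mu_0).$$

So all such $\mu$ are admissible with a common constant.

Write $\lambda(\mu)=\mu-\Psi(\mu)$, where $\Psi(\mu)=\langle H-H^2(H+\mu)^{-1}\rangle$. On the half-plane $\operatorname{Re}\mu\ge\mu_0$, we have $|\Psi|\le3L$ and $\operatorname{Re}\Psi(\mu)\ge\Psi(\mu_0)$. If $\operatorname{Re}\zeta\ge\lambda(\mu_0)$, the map $\mu\mapsto\zeta+\Psi(\mu)$ sends this half-plane into a compact convex subset of it. Brouwer's theorem gives an admissible $\mu$ with $\lambda(\mu)=\zeta$.

If $|\zeta|\ge5L$, the same map preserves the disc $|\mu-\zeta|\le2L$. On that disc, $\|(H+\mu)^{-1}\|\le1/(2L)$, $|t-1|\le1/2$ and $\kappa\le1/4$. So there is again an admissible solution.

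Now $\|A\|\le n^2$ w.o.p. Apply Proposition 1 on a $1/n$-net of the stated values of $\zeta$ with $|\zeta|\le n^2$. The resolvent bound extends invertibility from the net to the whole region. This proves the claim.

For the theorem, take $\mu_0=-\delta/(8L^2)$. Then

$$\kappa(\mu_0)\le(1-\delta)(1-\delta/16)^{-2}\le1-\delta/2,\qquad\lambda(\mu_0)\le-\delta/(16L^3).$$

The assertion about the Euler scheme follows from $|1-ha|^2\le1-2hc+25L^2h^2$. ∎

### B.3 An eigenvalue at the edge

Fix $\beta\in\mathbb R$. For $r\ge0$, let $t_n(r),\lambda_n(r),\kappa_n(r)$ be the values of $t,\lambda,\kappa$ at $r+i\beta$. These extend to analytic functions on $\operatorname{Re}r>-1/L$ that are locally bounded uniformly in $n$. For $\kappa_n$, the extension is

$$\kappa_n(r)=\langle F(J+r+i\beta)^{-1}K(J^T+r-i\beta)^{-1}\rangle .$$

By Montel's theorem, every subsequence has a further subsequence along which they converge locally uniformly. Call the limits $t_\infty,\lambda_\infty,\kappa_\infty$. Note that $\kappa_\infty(r)\le L^2/r^2$ for $r>0$.

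**Proposition 2.** Under Assumption 1, work along such a subsequence. Suppose $\kappa_\infty(r)>1$ for some $r\ge0$. Let $r_*$ be the largest real root of $\kappa_\infty=1$, suppose $t_\infty(r_*)\ne0$, and put $\lambda_*=\lambda_\infty(r_*)$. Fix $\eta_0,D>0$, and let $\mathcal D=\{|\zeta-\lambda_*|\le\eta_0\}$. With probability tending to one:

(a) at some $\zeta\in\mathcal D$, either $A+\zeta$ is singular or $\|(A+\zeta)^{-1}\|>n^D$;

(b) under Assumption 2, $\mathcal D$ contains an eigenvalue of $-A$.

*Proof.* Fix $m\ge0$ and a small $\eta>0$. Put $\mathcal I=[r_*+\eta,r_*+2\eta]$ and

$$G(r)=t_n(r)\,(A_m+\lambda_n(r))^{-1}.$$

For large $n$, the points of $\mathcal I+i\beta$ are admissible with a common constant. Proposition 1 and a net argument give, w.o.p. and uniformly on $\mathcal I$, the bounds $\|G\|\le C\ell$ and $\|G\|_F^2\le Cn$, together with

$$t_n+\langle JG\rangle=1+O(n^{-1/4}),\qquad(1-\kappa_n)(1+\langle FGKG^*\rangle)=1+O(n^{-1/4}). \tag{11}$$

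**Step 1: $G$ is poorly approximated by polynomials.** Let $\Pi$ denote interpolation at the $k+1$ Chebyshev nodes of $\mathcal I$, where $k\asymp\log n$ is chosen below. Its Lebesgue constant is at most $Ck$. Put $P=\Pi G$ and

$$E(r)=(1-\kappa_n(r))\big(1+\langle FP(r)KP(\bar r)^*\rangle\big)-1.$$

A polynomial of degree $k$ that is bounded by one on $[-1,1]$ is bounded by $(2|\xi|+1)^k$ at $\xi\in\mathbb C$. Hence $\|P\|_F\le Ck\,23^k\sqrt n$ on the disc $|r-r_*|\le4\eta$. On this disc, $E$ is analytic, and $|E|\le e^{7k}$ for large $n$.

By Hurwitz's theorem, $\kappa_n=1$ at some complex point within $\eta/2$ of $r_*$. At that point, $E=-1$. The harmonic measure of $\mathcal I$ in the slit disc, seen from that point, is at least some $\vartheta>0$. By scaling, $\vartheta$ is an absolute constant. The two-constants theorem gives $\sup_{\mathcal I}|E|\ge e^{-7k/\vartheta}$.

Choose $k=\lfloor\vartheta\log n/140\rfloor$, which does not depend on $\eta$. Then $\sup_{\mathcal I}|E|\ge n^{-1/20}$. On the other hand, (11) gives

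$$|E|\le Cn^{-1/4}+Ckn^{-1/2}\|G-P\|_F\quad\text{on }\mathcal I.$$

So $\sup_{\mathcal I}\|G-P\|_F\ge n^{0.44}$ for large $n$.

Let $r_0$ be the smallest maximizer, and define the linear functional $\mathcal Lf=(f-\Pi f)(r_0)$. It depends only on the first $n-m$ covariates and annihilates constants. It satisfies $|\mathcal Lf|\le Ck\sup_{\mathcal I}|f|$. The matrix $B=\mathcal LG$ satisfies

$$\|B\|_F\ge n^{0.44}. \tag{12}$$

**Step 2: $\mathcal L$ is small on analytic functions.** Fix $\eta_1>0$ such that $|\lambda_n(r)-\lambda_*|\le\eta_0/2$ on $|r-r_*|\le\eta_1$ for large $n$. Let $f$ be analytic on this disc, with scalar or matrix values. Subtracting its Taylor polynomial of degree $k$ gives

$$\|\mathcal Lf\|\le Ck\,(2\eta/\eta_1)^{k+1}\sup\|f\|\le n^{-D-2}\sup\|f\|, \tag{13}$$

once $\eta$ is a small enough constant.

Take $m=0$. If (a) fails, then (13) applies to $G$ and contradicts (12). This proves (a).

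**Step 3: the last $m$ observations.** Now take $m\ge1$, and condition on the first $n-m$ covariates. For $i,j>n-m$, put

$$\mathcal E_{ij}(r)=n^{-1}x_i^TG(r)z_j-\mathbf 1\{i=j\}\langle JG(r)\rangle.$$

Assumption 1 and a net argument give $\sup_{\mathcal I}|\mathcal E_{ij}|\le\ell n^{-1/2}$ w.o.p. With $c_n=t_n+\langle JG\rangle$, the matrix determinant lemma gives

$$\det(A+\lambda_n)=\det(A_m+\lambda_n)\,(c_n/t_n)^m\det(I_m+\mathcal E/c_n).$$

By (11), the principal logarithm of the last factor is $\operatorname{tr}\mathcal E+O(\ell n^{-3/4})$. So any continuous logarithm on $\mathcal I$ satisfies

$$\log\det(A+\lambda_n(r))=h(r)+\frac1n\sum_{i>n-m}x_i^TG(r)z_i+\text{constant}+O(\ell n^{-3/4}),$$

where $h$ depends only on the first $n-m$ covariates.

Suppose that $\mathcal D$ contains no eigenvalue of $-A$. With $a_j$ the eigenvalues of $A$, the function

$$f(r)=\sum_j\log\Big(1+\frac{\lambda_n(r)-\lambda_*}{a_j+\lambda_*}\Big)$$

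is analytic and bounded by $n$ on $|r-r_*|\le\eta_1$. On $\mathcal I$ it differs from $\log\det(A+\lambda_n)$ by a constant. Applying $\mathcal L$ and using (13) gives

$$\Big|\sum_{i>n-m}x_i^TBz_i+n\mathcal Lh\Big|\le n^{0.3}.$$

Take real or imaginary parts, according to which part of $B$ has the larger norm. The $m$ summands are conditionally i.i.d. By Assumption 2 and (12), their standard deviation is at least $n^{0.44}/(2\sqrt L)$. By Assumptions 1 and 2, their standardized third absolute moment is at most $C_3^3L^{3/2}$.

The Berry–Esseen theorem bounds the conditional probability of the last display by $Cm^{-1/2}+Cn^{-0.14}$, with $C$ independent of $m$. Let $n\to\infty$ and then $m\to\infty$. This proves (b). ∎

### B.4 Proof of Theorem 2

It suffices to argue along the subsequences of Appendix B.3, with $\beta=0$.

We have $\kappa_n(0)\ge1+\delta$, and $|\kappa_n'|\le2L^5$ on $[0,\infty)$. Hence $r_*\ge\delta/(2L^5)$. The symmetric part of $(J+r)^{-1}$ is positive definite, so

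$$t_n(r)=1-d/n+r\langle(J+r)^{-1}\rangle\ge1/L.$$

Thus $\lambda_*\ge\delta/(2L^6)$. Part (b) follows from Proposition 2(b) with $\eta_0=\lambda_*/3$. For LMC, note that $\operatorname{Re}a<0$ implies $|1-ha|>1$ for every $h>0$.

For (a), suppose that a stationary law exists. For $\operatorname{Re}\zeta>0$ we have $(A+\zeta)^{-1}=\int_0^\infty e^{-\tau(A+\zeta)}d\tau$. Cauchy–Schwarz and (3) give

$$\|(A+\zeta)^{-1}\|^2\le\frac{n\operatorname{tr}\Sigma}{4\operatorname{Re}\zeta}.$$

Now apply Proposition 2(a), in which $D$ is arbitrary.

For (c), the limit $\kappa_\infty$ is analytic, nonincreasing and nonconstant, so it is strictly decreasing. Hence $\mu_n\to r_*$. Proposition 2(b) gives an eigenvalue arbitrarily close to $-\lambda_*$. The claim in Appendix B.2, with $\mu_0=r_*+\eta$, excludes eigenvalues with real part at most $-\lambda_n(r_*+\eta)$. Let $\eta\downarrow0$. ∎

### B.5 Proof of Theorem 3

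The pairs $(z,z)$ and $(x,x)$ satisfy the hypotheses of Theorem 1 with $\delta=1/L$. Hence, w.o.p., $\operatorname{spec}(S)\subset[1/(16L^4),5L]$ and, by Cauchy–Schwarz, $\|A\|\le5L$.

**Part 1: the sampling variance.** Take $\mu=0$, so that $t=1-d/n$ and $M=H^{-1}/t$. Put

$$\zeta_i=u^TA^{-1}z_i,\qquad\sigma^2=\frac{u^TH^{-1}u}{1-\kappa(0)}.$$

Then $n\,u^TVu=n^{-1}\sum_i\zeta_i^2$.

Let $Z=[z_{n-1},z_n]$ and $X=[x_{n-1},x_n]$. Woodbury's identity gives

$$A^{-1}Z=A_2^{-1}Z\,(I_2+n^{-1}X^TA_2^{-1}Z)^{-1}.$$

By Proposition 1, (7) and Assumption 1, the last factor is $tI_2+O(n^{-1/4})$ w.o.p. Therefore, for $i\in\{n-1,n\}$, w.o.p.,

$$\zeta_i=\zeta_i'+O(n^{-1/5}),\qquad\zeta_i':=t\,u^TA_2^{-1}z_i,\qquad|\zeta_i'|\le n^{1/50}.$$

Given the first $n-2$ covariates, $\zeta_{n-1}'$ and $\zeta_n'$ are independent. By Proposition 1 with $Q=H$, their conditional second moments are $\sigma^2+O(n^{-1/4})$ w.o.p.

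Put $\xi_i=\min(\zeta_i^2,n)-\sigma^2$, with $\zeta_i=0$ when $A$ is singular. These variables are exchangeable and polynomially bounded. The preceding estimates give $\mathbb E\xi_n^2=o(n)$ and $\mathbb E\xi_{n-1}\xi_n=o(1)$. So $n^{-1}\sum_i\xi_i\to0$ in $L^2$. The truncation is inactive w.o.p., which proves (4).

**Part 2: the stationary variance.** Put $\Gamma=F-H\succeq0$, and define

$$a(\omega)=\langle\Gamma(S^2+\omega^2)^{-1}\rangle,\qquad b(\omega)=\langle\Gamma S(S^2+\omega^2)^{-1}\rangle.$$

For real $\omega$, Appendix B.2 with $\mu_0=0$ supplies $\mu$ with $\lambda(\mu)=i\omega$. It is admissible for both $(x,z)$ and $(z,z)$, and the two pairs share $t$ and $M$. For a matrix $B$, put

$$\kappa_B=|t|^2\langle BMHM^*\rangle,\qquad\alpha_B=|t|^2\langle BMM^*\rangle.$$

The Hermitian part of $M$ is $(\operatorname{Re}t)MHM^*$. Taking real parts in (7) therefore gives $\operatorname{Re}t=|t|^2/(1-\kappa_H)$. Proposition 1, applied to the two pairs, yields

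$$\begin{aligned}
(A+i\omega)^{-1}(A+i\omega)^{-*}&\simeq MM^*+\frac{\alpha_F}{1-\kappa_F}MHM^*,\\
(S^2+\omega^2)^{-1}&\simeq MM^*+\frac{\alpha_H}{1-\kappa_H}MHM^*,\\
S(S^2+\omega^2)^{-1}&\simeq\frac{|t|^2}{1-\kappa_H}MHM^*.
\end{aligned}$$

Test the last two lines against $\Gamma/n$. Up to errors $O(n^{-1/4})$, this gives

$$1-b=\frac{1-\kappa_F}{1-\kappa_H},\qquad|t|^2a=\alpha_\Gamma+\frac{\alpha_H\kappa_\Gamma}{1-\kappa_H}=(1-\kappa_F)\Big(\frac{\alpha_F}{1-\kappa_F}-\frac{\alpha_H}{1-\kappa_H}\Big).$$

Consequently,

$$(A+i\omega)^{-1}(A+i\omega)^{-*}\simeq(S^2+\omega^2)^{-1}+\frac{a(\omega)}{1-b(\omega)}S(S^2+\omega^2)^{-1}.$$

A net argument makes this uniform for $|\omega|\le n^{1/10}$. Outside that range, both sides are $O(\omega^{-2})$. Integrating in (3) gives

$$n\,u^T\Sigma u=u^TS^{-1}\chi(S)u+o_P(1),\qquad\chi(h)=1+\frac1\pi\int_{\mathbb R}\frac{a(\omega)}{1-b(\omega)}\,\frac{h^2}{h^2+\omega^2}\,d\omega. \tag{14}$$

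At $\omega=\mu=0$, the same relations give $\hat\nu^2:=1-b(0)=\nu^2+o_P(1)$ and $S^{-1}\simeq H^{-1}/(1-d/n)$. With (4), we obtain

$$r_u=\hat\nu^2\,\frac{u^TS^{-1}\chi(S)u}{u^TS^{-1}u}+o_P(1). \tag{15}$$

**Part 3: bounding $\chi$.** Define a positive measure $\mathsf m$ on $\operatorname{spec}(S)$ by $\int f\,d\mathsf m=\langle\Gamma S^{-1}f(S)\rangle$. Its mass is $1-\hat\nu^2$, and

$$a(\omega)=\int\frac{r}{r^2+\omega^2}\,\mathsf m(dr),\qquad b(\omega)=\int\frac{r^2}{r^2+\omega^2}\,\mathsf m(dr).$$

With $\xi$ a standard Cauchy variable, (14) becomes

$$\chi(h)=1+\int\mathbb E_\xi\Big[\frac1{(1-b(r\xi))(1+r^2\xi^2/h^2)}\Big]\,\mathsf m(dr).$$

Ratios of eigenvalues of $S$ lie in $[1/\Lambda,\Lambda]$. For $h\in\operatorname{spec}(S)$, the expression in brackets therefore lies between

$$(\hat\nu^2+\Lambda^2\xi^2)^{-1}\qquad\text{and}\qquad(\hat\nu^2+\Lambda^{-2}\xi^2)^{-1}.$$

For $c>0$, we have $\mathbb E_\xi(\hat\nu^2+c^2\xi^2)^{-1}=1/\{\hat\nu(\hat\nu+c)\}$. Hence

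$$\hat\nu\,\frac{1+\hat\nu\Lambda}{\hat\nu+\Lambda}\le\hat\nu^2\chi(h)\le\hat\nu\,\frac{\hat\nu+\Lambda}{1+\hat\nu\Lambda}.$$

Inserting this into (15) proves (5). ∎

### B.6 Remaining proofs

**Lemma 1.** Under (2), $\mathbb E(x-z)(x-z)^T=F-H$. Since $s-s^*=(z-x)\epsilon$, the first equality follows. Put $\tilde x=H^{-1/2}x$ and $\tilde z=H^{-1/2}z$. The squared norm of the normalized curl is

$$2\{\|\tilde x\|^2\|\tilde z\|^2-(\tilde x^T\tilde z)^2\}.$$

The three quadratic forms have means $d_{\rm eff}$, $d$ and $d$, and variances $O(d)$. The expectation is therefore $2d(d_{\rm eff}-d)+O(d)$. ∎

**Corollary 1.** The drift is $-B\theta+b(\theta)$, where $B=A+a_n/n$ and $b$ is bounded and Lipschitz.

The curvature identity now reads $\mathbb E\psi'(\epsilon)\,J=\mathbb E\psi(\epsilon)^2K$. So $J=cK$, with $c>0$ bounded above and below by Assumption 1. Theorem 1 applies to the pair $(x,cz)$, which has the same $d_{\rm eff}$. Hence all eigenvalues of $B$ have positive real part.

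Let $P\succ0$ solve $B^TP+PB=I$. The generator maps $\theta^TP\theta$ to at most $-\|\theta\|^2/2+C$. This drift condition implies ergodicity for a nondegenerate diffusion (Khasminskii, 2012, Chapters 3–4).

In the divergent case, choose $v\neq0$ with $v^*B=-av^*$ and $\operatorname{Re}a>0$. Then $e^{-a\tau}v^*\theta_\tau$ converges almost surely. Its limit is the sum of $v^*\theta_0$, a bounded term, and a nonconstant Gaussian variable independent of $\theta_0$. The limit is thus nonzero with positive probability. So $\|\theta_\tau\|\to\infty$ with positive probability under every initial law, which rules out stationarity. ∎

**Assumption 1(b) for Lipschitz networks.** Use the Gaussian inequality $\|f-\mathbb Ef\|_{L^p}\le C\sqrt p\,\big\|\,\|\nabla f\|\,\big\|_{L^p}$. With $f=\|Bv\|$ and part (a), it gives $\big\|\,\|Bv\|\,\big\|_{L^p}\le C_p\|B\|_F$. Then take $f=v^TBv$, for which $\|\nabla f\|\le C\|(B+B^T)v\|$.

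**Sections 5.1 and 5.2.** In Section 5.1, the pairs $(x_j,z_j)$ are independent and centered, with all moments finite. Assumption 1(b) follows from Burkholder's inequality, applied once to the diagonal terms and twice to the off-diagonal terms. Assumption 2 follows from

$$\operatorname{Var}(x^TBz)=\operatorname{Var}(x_1z_1)\sum_jB_{jj}^2+\sum_{i<j}\{\rho(B_{ij}^2+B_{ji}^2)+2\rho^2B_{ij}B_{ji}\}.$$

For the rate, $\kappa(\mu)=\gamma\rho/(\rho+\mu)^2$. So $\mu_n=\sqrt{\gamma\rho}-\rho$ and $t(\mu_n)=1-\sqrt{\gamma\rho}$.

In Section 5.2, Assumption 2 follows by conditioning on $z$.

**Section 5.3.** Assumption 2 again follows by conditioning on $z$. Here $F=16I$, $K=(1+\beta^2)I$, and $J$ is normal with eigenvalues $1\pm i\beta$. For $r\ge0$,

$$\kappa(r+i\beta)=\frac4{(1+r)^2}+\frac4{(1+r)^2+4\beta^2},\qquad|t(r+i\beta)-1|\le\frac{\gamma\sqrt{1+\beta^2}}{1+r}\le\frac12.$$

Hence $r_*>1$ and $t_\infty(r_*)\ne0$. Since $|r+i\beta|\le(1+r)\sqrt{1+\beta^2}$, we also have

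$$|\lambda_*-(r_*+i\beta)|\le\gamma(1+\beta^2)=1/2.$$

Thus $\operatorname{Re}\lambda_*>1/2$, and Proposition 2(b) gives the claimed eigenvalue. ∎
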